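\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\EABF}{\mathrm{EABF}}

\title{A short proof of the expected Bayes factor bound for error control
in Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The main theorem of \citet{Christen2018} bounds the expected deviation from 1
of the Bayes factor between a numerical and an exact model, in terms of the
solver error and the prior truncation. Its derivation makes two linear
approximations and discards their remainders. We prove the bound in a few
lines, with the same constant and without derivatives, by writing down a
function that lies below both likelihoods and computing its mass. The proof
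needs the symmetric noise density to be unimodal. The original argument uses
this condition without stating it, and we show that it is necessary, so the
theorem is obtained for every noise density for which it is true. We also give
the best constant for the remaining densities, and an exact form of the
companion bound for general observation models.
\end{abstract}

\noindent KEYWORDS: Inverse problems, Bayes factors, Total Variation, Error control.

\section{Introduction}\label{sec:intro}

In a Bayesian inverse problem one learns about an unknown $\theta$, often a
function, from observations such as
$$
y_i = G_i(\theta) + \sigma \varepsilon_i, \qquad i = 1, \ldots, m,
$$
where the $\varepsilon_i$ are independent with density $\rho$. Evaluating the
Forward Map (FM) $G$ usually means solving a differential equation. In practice
$G$ is replaced by the output $G^n$ of a solver, with error less than some $K$,
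and the prior $\pi$ is replaced by a truncation $\pi_k$. The marginal density
of the data then changes from $Z(y)$ to $Z_k^n(y)$, and the ratio $Z_k^n/Z$ is
the Bayes factor (BF) between the two models.

\citet{Christen2018} propose choosing $n$ and $k$ so as to keep small the
Expected Absolute BF (EABF), the prior predictive mean of
$\frac12|\mathrm{BF}-1|$. Their main result, Theorem 4.2, states that for a
bounded, symmetric, $C^1$ density $\rho$ of unit variance, and under some
further regularity conditions,
\begin{equation}\label{eqn:main}
\EABF < \rho(0)\,\frac{K}{\sigma}\, m + \|\pi_k - \pi\|_{TV} .
\end{equation}
The purpose of this paper is to give a short and complete proof of
(\ref{eqn:main}).

\subsection{Earlier derivations of the EABF bound}\label{sec:earlier}

The use of BFs to tune a solver goes back to \citet{Capistran2016}.
\citet{Christen2017} introduced the EABF, identified it as a Total Variation
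(TV) distance, and bounded it to first order for Gaussian noise.
\citet{Christen2018} extended this to Banach parameter spaces, truncated priors
and location-scale families, and \citet[Theorem 6]{Daza2020} restate and apply
the result. There is also a journal version \citep{Capistran2022}, whose text
we have not compared. Our numbering and comments refer to the arXiv version of
October 2018.

The derivation in \citet{Christen2018} has five steps. An intermediate model
separates the two sources of error. The deviation of the likelihood ratio from
1 is replaced by the logarithm of that ratio. The logarithm is replaced by its
linear Taylor term. This term is bounded and integrated, which gives their
Theorem 4.1 for a general observation model:
\begin{equation}\label{eqn:score}
\EABF < \frac{K}{2} \int M(G^n(\theta))\, \pi_k(d\theta) + \|\pi_k - \pi\|_{TV},
\end{equation}
where $M$ is the expected $\ell^1$ norm of the score. Finally $M$ is evaluated
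for location-scale families.

There are two difficulties. First, the errors made in the second and third
steps are not controlled, and (\ref{eqn:score}) can in fact fail. Second, the
last step removes an absolute value, which requires $\rho'$ to have constant
sign on $(0,\infty)$. Unimodality is not among the stated hypotheses, and
without it (\ref{eqn:main}) can fail too. Thus \emph{neither statement is true
exactly as printed}; see section~\ref{sec:examples}.

For Gaussian noise and $\pi_k=\pi$, a rigorous bound is available through
relative entropy: Lemma 3.8 of \citet{Duong2022} and Pinsker's inequality give
$\EABF \le \sqrt{m}\,K/(2\sigma)$. This is better than (\ref{eqn:main}) for
$m \geq 2$ and worse for $m=1$, and the computation is specific to the Gaussian
case.

We prove (\ref{eqn:main}) for every bounded symmetric unimodal $\rho$. The
entire proof consists of identity (\ref{eqn:overlap}) below,
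Lemma~\ref{lem:overlap} and Theorem~\ref{teo:main}. The rest of the paper shows
that nothing true has been left out. Theorem~\ref{teo:general} is an exact
version of (\ref{eqn:score}), and Theorem~\ref{teo:sharp} finds the best
constant in (\ref{eqn:main}) for any $C^1$ density.

\subsection{Total Variation and overlap}\label{sec:TV}

Let $P$ and $Q$ be probability measures with densities $p$ and $q$ with respect
to a measure $\mu$, for instance $\mu=P+Q$. Integrating
$\min(p,q)=\frac12(p+q-|p-q|)$ gives
\begin{equation}\label{eqn:overlap}
\|P-Q\|_{TV} := \frac12 \int |p-q|\, d\mu = 1 - \int \min(p,q)\, d\mu .
\end{equation}
So the measure $P\wedge Q$ with density $\min(p,q)$ lies below both $P$ and $Q$
and has mass $1-\|P-Q\|_{TV}$.

The tools we use are classical. Equation (\ref{eqn:overlap}) is Scheff\'e's
identity \citep[Lemma 2.1]{Tsybakov2009}, and bounding TV through a common part
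of two measures is the basis of the coupling method \citep{Lindvall1992}.
Multiplying the common parts of independent coordinates is the standard
coupling bound for product measures \citep[see][section 1]{Kontorovich2024}.
The overlap of two translates of a symmetric unimodal density is familiar from
reflection couplings; see \citet{Kendall2022} on the role of unimodality there.
Our contribution is to observe that these facts yield (\ref{eqn:main})
directly, and to determine when (\ref{eqn:main}) holds.

\section{Setting and the overlap lemma}\label{sec:setting}

Let the data take values in a space $\Y$ with a $\sigma$-finite measure
$\lambda$. For $\eta \in A \subseteq \R^m$, let $f_o(y|\eta)$ be a probability
density with respect to $\lambda$, jointly measurable in $(y,\eta)$. Let
$\Theta$ be any measurable space, $\pi$ and $\pi_k$ probability measures on it,
and $G, G^n : \Theta \to A$ measurable maps.

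\begin{assumption}\label{assp:error}
$\|G^n(\theta) - G(\theta)\|_\infty < K$ for all $\theta \in \Theta$.
\end{assumption}

This is the global error condition of \citet{Christen2018}, in whose notation
$G=\mathcal{H}\circ\mathcal{F}$, $G^n=\mathcal{H}\circ\mathcal{F}^{\alpha(n)}$
and $K=K_0|\alpha(n)|^p$. The exact and numerical likelihoods are
$f(y|\theta)=f_o(y|G(\theta))$ and $f^n(y|\theta)=f_o(y|G^n(\theta))$. Put
$$
Z(y) = \int f(y|\theta)\,\pi(d\theta), \qquad
Z_k^n(y) = \int f^n(y|\theta)\,\pi_k(d\theta).
$$
By Tonelli's theorem both are probability densities. We write
$$
\EABF = \frac12 \int |Z_k^n(y) - Z(y)|\,\lambda(dy), \qquad
\tau = \|\pi_k-\pi\|_{TV}, \qquad \nu = \pi\wedge\pi_k .
$$

\begin{lemma}\label{lem:overlap}
Let $w(y,\theta)$ be measurable with $0 \le w \le \min(f,f^n)$, and let
$a(\theta) = 1 - \int w(y,\theta)\,\lambda(dy) \geq 0$ be its missing mass. Then
$$
\EABF \le \tau + \int a\, d\nu \le \tau + \int a\, d\pi_k .
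$$
\end{lemma}

\begin{proof}
Since $\nu\le\pi$ and $\nu\le\pi_k$, both $Z(y)$ and $Z_k^n(y)$ are at least
$\int w(y,\theta)\,\nu(d\theta)$. By (\ref{eqn:overlap}) and Tonelli's theorem,
\[
1-\EABF = \int \min(Z,Z_k^n)\, d\lambda \ \ge\ \int (1-a)\, d\nu
= 1-\tau-\int a\, d\nu . \qedhere
\]
\end{proof}

\section{Bounds on the expected Bayes factor}\label{sec:EABF}

\subsection{Location-scale families}

Take $\Y=A=\R^m$, let $\lambda$ be Lebesgue measure, and let
\begin{equation}\label{eqn:loc_scale}
f_o(y|\eta) = \prod_{i=1}^m \frac1\sigma\,\rho\!\left(\frac{y_i-\eta_i}{\sigma}\right).
\end{equation}
We call a symmetric density \emph{unimodal} if it is nonincreasing on
$[0,\infty)$. Two translates of such a density cross halfway between their
modes. What lies under both is a copy of the density with a central strip cut
out, and this strip is no taller than the mode. That is the whole argument.

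\begin{theorem}[Main bound]\label{teo:main}
With assumption~\ref{assp:error} and model (\ref{eqn:loc_scale}), where $\rho$
is a bounded symmetric unimodal density,
$$
\EABF < \rho(0)\,\frac{K}{\sigma}\,m + \|\pi_k-\pi\|_{TV} .
$$
\end{theorem}

\begin{proof}
Write the two numbers $G_i(\theta)$ and $G_i^n(\theta)$ as $c_i\pm r_i$, with
$0\le r_i<K/2$. Both are within distance $|y_i-c_i|+r_i$ of $y_i$, so both
likelihoods are at least
$$
w(y,\theta) = \prod_{i=1}^m \frac1\sigma\,
\rho\!\left(\frac{|y_i-c_i|+r_i}{\sigma}\right).
$$
The $i$th factor has integral $2\int_{r_i/\sigma}^\infty \rho = 1-a_i$, where
$$
a_i = \int_{-r_i/\sigma}^{r_i/\sigma} \rho(x)\,dx
\ \le\ \rho(0)\,\frac{2r_i}{\sigma} \ <\ \rho(0)\,\frac{K}{\sigma} .
$$
As $0\le a_i\le 1$, the missing mass of $w$ satisfies
$$
a(\theta) = 1-\prod_{i=1}^m (1-a_i) \ \le\ \sum_{i=1}^m a_i
\ <\ \rho(0)\,\frac{K}{\sigma}\,m
$$
for every $\theta$. Lemma~\ref{lem:overlap} gives the result.
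\end{proof}

In particular, for any threshold $b>\tau$, the solver tolerance recommended by
\citet{Christen2018},
\begin{equation}\label{eqn:tolerance}
K < \frac{\sigma}{m}\,\frac{b-\tau}{\rho(0)},
\end{equation}
guarantees $\EABF<b$, with no neglected terms.

\subsection{General observation models}

The same lemma handles an arbitrary model. When $f_o(y|\cdot)$ is
differentiable, let
$$
M(\eta) = \int \|\nabla_\eta f_o(y|\eta)\|_1\,\lambda(dy) \in [0,\infty].
$$
If $\phi_y=-\log f_o(y|\cdot)$ is $C^1$, then
$M(\eta)=\int\|\nabla\phi_y(\eta)\|_1 f_o(y|\eta)\,\lambda(dy)$, which is the
function appearing in (\ref{eqn:score}).

\begin{theorem}\label{teo:general}
With assumption~\ref{assp:error}, suppose that $A$ is open and contains the
points $\eta^t(\theta)=(1-t)G(\theta)+tG^n(\theta)$, $0\le t\le1$, and that
$f_o(y|\cdot)$ is $C^1$ on $A$ for $\lambda$-almost all $y$. Then
\begin{equation}\label{eqn:general}
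\EABF \le \frac K2 \int\!\!\int_0^1 M(\eta^t(\theta))\,dt\,\pi_k(d\theta)
+ \|\pi_k-\pi\|_{TV}.
\end{equation}
The inequality is strict unless the double integral is zero.
\end{theorem}

\begin{proof}
Take $w=\min(f,f^n)$. For almost all $y$ we have
$f^n-f=\int_0^1 (G^n-G)\cdot\nabla_\eta f_o(y|\eta^t)\,dt$. By
(\ref{eqn:overlap}) and Tonelli's theorem,
$$
a(\theta) = \frac12\int |f^n-f|\,d\lambda
\le \frac12\,\|G^n(\theta)-G(\theta)\|_\infty \int_0^1 M(\eta^t(\theta))\,dt .
$$
Now apply Lemma~\ref{lem:overlap}. Strictness follows from
$\|G^n(\theta)-G(\theta)\|_\infty<K$ if the double integral is positive and
finite, and from $\EABF\le1$ if it is infinite.
\end{proof}

\subsection{Necessity of unimodality}

For a given density $\rho$, call a constant $C$ \emph{admissible} if
$\EABF\le CKm/\sigma+\tau$ in every problem that satisfies
assumption~\ref{assp:error} and (\ref{eqn:loc_scale}), whatever the sample
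size, scale, FMs and priors.

\begin{theorem}\label{teo:sharp}
Let $\rho$ be a $C^1$ density. Then $C$ is admissible if and only if
$C\ge\frac12\int|\rho'|$. If $\rho$ is symmetric, then $\rho(0)$ is admissible
if and only if $\rho$ is unimodal.
\end{theorem}

\begin{proof}
In model (\ref{eqn:loc_scale}), $M$ is the constant $(m/\sigma)\int|\rho'|>0$.
So Theorem~\ref{teo:general} gives
\begin{equation}\label{eqn:anyrho}
\EABF < \left(\frac12\int|\rho'|\right)\frac{K}{\sigma}\,m+\tau .
\end{equation}
Conversely, let $C$ be admissible. Take $m=\sigma=1$, $\pi_k=\pi$, $G\equiv0$,
$G^n\equiv1/n$ and $K=K_0/n$ with $K_0>1$. By Fatou's lemma,
\begin{equation}\label{eqn:fatou}
\liminf_{n\to\infty}\, n\,\EABF
= \liminf_{n\to\infty}\frac n2\int|\rho(y-1/n)-\rho(y)|\,dy
\ \ge\ \frac12\int|\rho'| .
\end{equation}
Thus $CK_0\ge\frac12\int|\rho'|$, and we let $K_0\downarrow1$.

If $\rho$ is symmetric and $\rho(0)$ is admissible, it follows that
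$\int_0^\infty|\rho'|\le\rho(0)$. Then $\rho$ has a limit at infinity, which
must be zero, so $\rho(0)=-\int_0^\infty\rho'$. Hence
$\int_0^\infty(|\rho'|+\rho')\le0$, and $\rho'\le0$ on $[0,\infty)$. The
reverse implication is Theorem~\ref{teo:main}.
\end{proof}

\subsection{Remarks on Theorems \ref{teo:main}, \ref{teo:general} and \ref{teo:sharp}}

\begin{itemize}

\item \textbf{Strength:} Theorem~\ref{teo:main} has the constant and the strict
inequality of (\ref{eqn:main}), for all $n$, $k$ and $m$. By
Theorem~\ref{teo:sharp}, the original statement is false for each density that
it allows and Theorem~\ref{teo:main} does not. For those densities
(\ref{eqn:anyrho}) is the best bound of the same form.

\item \textbf{Generality:} Theorem~\ref{teo:main} needs no topology on
$\Theta$, no continuity of the FMs and no convergence of $\pi_k$. The density
$\rho$ need not be continuous, positive or of finite variance. Laplace, uniform
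and Cauchy noise are all included.

\item \textbf{Finer bounds:} Stopping the same proof earlier gives
$$
\EABF\le 1-(1-\tau)\,P\!\left(|\varepsilon_1|>\frac{K}{2\sigma}\right)^{m}
$$
and
$$
\EABF\le\frac{\rho(0)}{\sigma}\int\|G^n-G\|_1\,d\pi_k+\tau .
$$
The latter needs no uniform error bound. \citet[section 3.1]{Christen2017}
noted an averaged bound of this kind, to first order, for Gaussian noise.

\item \textbf{Relation to (\ref{eqn:score}):} Inequality (\ref{eqn:general})
averages $M$ over a segment, where (\ref{eqn:score}) evaluates it at one end.
When $M$ is constant the two agree, so (\ref{eqn:score}) holds as printed for
every $C^1$ location-scale family. When $M$ has a modulus of continuity
$\omega$ in the maximum norm, (\ref{eqn:general}) bounds the EABF by the right
side of (\ref{eqn:score}) plus the higher order term $K\omega(K)/2$.

\end{itemize}

\section{Examples}\label{sec:examples}

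In all three examples $\pi_k=\pi$ and the FMs are constant, so the choice of
$\Theta$ and $\pi$ plays no role.

\bigskip\noindent
EXAMPLE 1 (Theorem~\ref{teo:main} is sharp for each $m$): Let $\rho$ be uniform
on $[-\sqrt3,\sqrt3]$, $G\equiv0$ and $G^n\equiv(d,\ldots,d)$, with
$0<d<\sigma/\rho(0)$. The two models are uniform on two cubes, and
(\ref{eqn:overlap}) gives $\EABF=1-(1-\rho(0)d/\sigma)^m$. The ratio of the two
sides of (\ref{eqn:main}) tends to 1 as $d\to0$ and $K/d\downarrow1$.

\bigskip\noindent
EXAMPLE 2 (failure of (\ref{eqn:main}) for bimodal noise): Let $\rho$ be the
equal mixture of the two normal densities with means $\pm12/13$ and standard
deviation $5/13$. It is positive, smooth, bounded, Lipschitz and symmetric,
with variance 1, so it meets the hypotheses of
\citet[Theorem 4.2]{Christen2018}. However,
$$
\frac12\int|\rho'| \ \ge\ \rho(12/13) \ \ge\ \tfrac12 e^{72/25}\rho(0) \ >\ 8\rho(0).
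$$
In the problem used for (\ref{eqn:fatou}), with $K=2/n$, the EABF therefore
exceeds four times the right side of (\ref{eqn:main}) for all large $n$.

\bigskip\noindent
EXAMPLE 3 (failure of (\ref{eqn:score}) for a general model): Let
$\psi:\R\to[0,1]$ be smooth, with compact support in $(1/2,2)$ and $\psi(1)=1$.
On the nonzero integers, with counting measure, put
$$
f_o(\pm j\,|\,\eta)=2^{-j-1}\left(1\pm\tfrac12\psi(2^j\eta)\right),
\qquad j\ge1,\quad \eta\in\R .
$$
These probabilities are positive, sum to 1, and are smooth in $\eta$ with
common Lipschitz constant $\|\psi'\|_\infty/4$. Take $G\equiv0$,
$G^n\equiv2^{-n}$ and $K=2^{1-n}$, for $n\ge1$. The hypotheses of
\citet[Theorem 4.1]{Christen2018} hold. Since $\psi'$ vanishes at every integer
power of 2, we have $M(2^{-n})=0$, and the right side of (\ref{eqn:score}) is
zero. The two models differ only at $y=\pm n$, and $\EABF=2^{-n-2}=K/8$.

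\bigskip
In Examples 2 and 3 the discrepancy is of order $K$, so adding an $o(K)$ term
would not repair either printed statement.

\section{Discussion}\label{sec:diss}

Bound (\ref{eqn:main}) was originally reached through a general estimate on the
score, and the constant $\rho(0)$ appeared only after differentiating the
density and integrating it back. Counting the mass that the two models share
avoids that route. The proof has no intermediate model, likelihood ratio,
logarithm or expansion, and it does not use Theorem~\ref{teo:general}. It also
explains each term: truncating the prior loses mass $\|\pi_k-\pi\|_{TV}$, and
each of the $m$ observations loses at most a rectangle of width $K/\sigma$ and
height $\rho(0)$.

We have dealt only with the EABF bounds of \citet{Christen2018}. Their results
on existence and consistency of the posterior are neither used nor reproved
here. Their four worked examples have Gaussian noise, so the tolerance
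(\ref{eqn:tolerance}) used there is justified by Theorem~\ref{teo:main}. With
multimodal $C^1$ noise, $\rho(0)$ in (\ref{eqn:tolerance}) should be replaced
by $\frac12\int|\rho'|$.

\end{document}
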